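# A Benign Landscape at the Quadratic Sample Size for Sparse Dictionary Learning and Dual Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse dictionary learning (SDL) and dual principal component pursuit (DPCP) can both be posed as $\ell_m$-norm maximization with orthogonality constraints. We ask how much data is needed before every local solution of such a model is the desired one. We replace the $\ell_4$ objective by a filtered version, a cross-fitted form of the JADE criterion. At any fixed sparsity level, $O(n^2\log^2n)$ samples suffice for every second-order stationary point to recover all $n$ atoms. Over the convex hull of the Stiefel manifold, every local minimizer is then global. A smooth exact penalty inherits the recovery property and yields a polynomial-time iteration without orthonormalization. For DPCP with $N_1$ inliers and unknown covariance, the model tolerates order $N_1^2/n^2$ outliers, which matches a low-degree lower bound. In contrast, in the many-outlier limit, the original $\ell_m$ model has spurious local solutions already at order $N_1^2/n^3$.

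**Keywords:** sparse dictionary learning; dual principal component pursuit; optimization landscape; joint diagonalization; exact penalty; Stiefel manifold

## 1. Introduction

For whitened data $Y\in\mathbb R^{n\times N}$ and $m\in(2,4]$, consider

$$\min_{W\in\mathbb R^{n\times p}}\ f_m(W):=-\tfrac1m\|W^\top Y\|_m^m\qquad\text{s.t.}\quad W^\top W=I_p. \tag{1}$$

With $p=n$, this is the model of Zhai et al. [2] and Shen et al. [3] for complete SDL, where the samples are sparse combinations of $n$ unknown atoms. With $p=1$, Hu and Liu [1] proposed it for DPCP, where $N_1$ inliers lie on an unknown hyperplane and $N_2$ outliers do not.

Building on [4], Hu and Liu also gave a smooth exact penalty for (1) and an orthonormalization-free method that converges to first-order stationary points. Their experiments suggest more. The computed point approximates the dictionary or the normal vector, and $N_2$ may grow like $N_1^2$, as it does for the $\ell_1$ model [5]. This raises the question of how few samples, or how many outliers, leave a smooth model whose local solutions are all correct.

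The global solutions of the $\ell_4$ model are correct from about $n^2\log n$ samples [2]. Jin [6] recently proved that its infinite-sample limit has no spurious local solutions on the orthogonal group. The finite-sample analyses of local methods in [7,8] treat one atom at a time and need at least $n^4$ samples.

Spectral methods and specially initialized tensor methods do better. They succeed with about $n^2$ samples, and low-degree lower bounds indicate that this cannot be improved in general [9–11]. It is therefore natural to ask for a model of the whole dictionary whose landscape is already benign at that size.

### 1.1. Contribution

We give such a model, for every $1\le p\le n$.

- At the quadratic sample size, up to logarithms, all its second-order stationary points recover all $p$ hidden directions. It has no spurious local minimizer over the convex hull of the constraint set (Theorem 1).
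- The proof rests on a deterministic theorem for approximate joint diagonalization. It tolerates noise of order $p^{-1/2}$ in injective norm, and this order is sharp (Theorem 2).
- The penalty of [1], applied to the new objective, can be minimized from any feasible start in polynomial time (Theorems 3 and 4).
- In the many-outlier limit, we confirm the quadratic law suggested in [1] for global solutions of (1), and show that it deteriorates by a factor of at least $n^2$ for local solutions (Theorem 5).

Several ingredients are borrowed. Jointly diagonalizing the leading cumulant eigenmatrices is the JADE method of Cardoso and Souloumiac [12]. A related objective on the sphere is analyzed above a level set in [13]. A projected, sample-split fourth moment also underlies the initialization of Auddy and Yuan [9]. For $p=1$ the filter is essentially tensor unfolding [14], so the main difficulty lies in large $p$. The rotation in Lemma A3 adapts Jin's pivot [6].

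The new step concerns matrices with no large entry. There a single pivot has curvature of order $1/n$ and is lost in the noise, but a suitable average of all pivots survives.

### 1.2. Notations and Terminologies

**Norms:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_m$, $\|\cdot\|_F$ for entrywise norms. The Hadamard product is $\circ$, and $\Phi(X)=(X+X^\top)/2$. For $u\in\mathbb R^n$, the vector $\bar u\in\mathbb R^p$ holds its first $p$ coordinates. The Stiefel manifold is $\mathcal S_{n,p}$, with convex hull $\mathcal B_{n,p}=\{W:\|W\|\le1\}$. The columns of $W$ are $w_1,\dots,w_p$, and $n\ge2$.

**Optimality Condition:** We call $W\in\mathcal S_{n,p}$ a *$\zeta$-second-order point* of $f$ if, for every skew-symmetric $\Omega$ with $\|\Omega\|\le1$,

$$\Big|\tfrac{d}{d\tau}f(e^{\tau\Omega}W)\Big|\le\zeta,\qquad \tfrac{d^2}{d\tau^2}f(e^{\tau\Omega}W)\ge-\zeta\qquad\text{at }\tau=0 .$$

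Local minimizers satisfy this with $\zeta=0$.

## 2. Model Description

### 2.1. The Filtered Model

**Assumption 1.** *The samples are independent copies of $y=Ax$, where $A$ is unknown and invertible. The coordinates of $x$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. Their excess kurtoses $\kappa_i=\mathbb Ex_i^4-3$ satisfy $0<\kappa\le|\kappa_i|\le K\kappa$ for $i\le p$, and $\kappa_i=0$ for $i>p$.*

Section 4 shows that this covers both SDL and DPCP.

**Algorithm 1** Construction of the Filtered Model.

**Require:** $p$, and three batches $0,1,2$ of $N$ samples each.

1. Let $\hat\Sigma$ be the second-moment matrix of batch 0. Put $z=\hat\Sigma^{-1/2}y$ for the other samples.
2. For $b=1,2$, define an operator on symmetric matrices by
$$T_b(U)=\tfrac1N\textstyle\sum_{z\in\text{batch }b}\langle zz^\top-I,U\rangle(zz^\top-I)-2U .$$
3. Let $U_1,\dots,U_p$ be orthonormal eigenvectors of $T_1$ for the $p$ eigenvalues of largest modulus.
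4. Return $H_a=T_2(U_a)$, rescaled by a common factor so that $\|\sum_aH_a^2\|=1$.

The filtered model is

$$\min_{W\in\mathcal S_{n,p}}\ f(W):=-\frac14\sum_{a=1}^p\sum_{j=1}^p\Big[(w_j^\top H_aw_j)^2+|H_aw_j|^2\Big]. \tag{2}$$

For exactly white data, (1) with $m=4$ maximizes $\sum_j\langle w_jw_j^\top,T_b(w_jw_j^\top)\rangle$. The quartic part of (2) replaces $T_b$ by $T_2\Pi T_2$, where $\Pi$ projects onto the span of the $U_a$. The quadratic part is constant when $p=n$.

Since $w^\top z=(A^\top\hat\Sigma^{-1/2}w)^\top x$, we measure accuracy by

$$\operatorname{err}(W)=\min_{\pi,\pm}\ \max_{j\le p}\big|A^\top\hat\Sigma^{-1/2}w_j\pm e_{\pi(j)}\big|,$$

where $\pi$ ranges over the permutations of $\{1,\dots,p\}$ and each column has its own sign.

**Theorem 1. (Benign landscape)** *For every $K$ and $\epsilon\in(0,1)$ there are $C,c>0$ with the following property. Suppose that Assumption 1 holds and*

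$$N\ge C\big(n^2/\kappa^2+np\log^2n\big). \tag{3}$$

*Then, with probability at least $1-N^{-1}-Ce^{-cn}$:*

*(i) Every $(c/p)$-second-order point of (2) has $\operatorname{err}(W)\le\epsilon$.*

*(ii) The function $f$ has exactly $2^pp!$ local minimizers on $\mathcal B_{n,p}$. They lie on $\mathcal S_{n,p}$, differ only by signed permutations of the columns, and are global.*

Appendix B derives this from the following deterministic result, whose proof is in Appendix A.

**Theorem 2. (Stable joint diagonalization)** *For every $\rho\ge1$ and $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $H_1,\dots,H_p$ be symmetric $n\times n$ matrices, and put $L(u,v)=(u^\top H_av)_{a\le p}$. Suppose that*

$$L(u,v)=Z(\bar u\circ\bar v)+R(u,v),\quad \|Z^\top Z-\Gamma\|\le\eta,\quad |R(u,v)|\le\delta|u||v|,\quad\delta\le\eta/\sqrt p, \tag{4}$$

*where $Z\in\mathbb R^{p\times p}$ and $\Gamma=\operatorname{diag}(\gamma_i)$ with $1\le\gamma_i\le\rho$. Then every $(\eta/p)$-second-order point of (2) satisfies $\max_j|w_j-e_j|\le\epsilon$ after a signed permutation of its columns. Conclusion (ii) of Theorem 1 also holds.*

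An example at the end of Appendix A shows that the theorem fails for $\delta=3/\sqrt p$.

### 2.2. Equivalence

We use the penalty of [1], reading its sixth-order term as a trace, in agreement with the gradient formula given there:

$$h(W)=f(W)-\tfrac12\big\langle W^\top W-I,\Phi(W^\top\nabla f(W))\big\rangle+\tfrac\beta6\operatorname{tr}\big((W^\top W)^3\big)-\tfrac\beta2\operatorname{tr}(W^\top W). \tag{5}$$

**Theorem 3. (Second-order equivalence)** *Let $\|\sum_aH_a^2\|=1$ and $\beta=C_0p$, where $C_0$ is a sufficiently large absolute constant. Then (2) and (5) have the same global minimizers. Moreover, let $\zeta\in[0,1]$, and let $W\in\mathbb R^{n\times p}$ satisfy $\|\nabla h(W)\|_F\le\zeta$ and $\nabla^2h(W)\succeq-\zeta I$. Then $W$ is within Frobenius distance $\zeta$ of an $O(p^2\zeta)$-second-order point of (2).*

Thus, on the event of Theorem 1, every local minimizer of $h$ in the whole space $\mathbb R^{n\times p}$ recovers all $p$ directions. The proof is in Appendix C.

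## 3. Algorithm

### 3.1. Global Convergence

Let $\Lambda=\Theta(p)$ bound the second and third derivatives of $h$ on $\{\|W\|\le3\}$; see Appendix C.

**Algorithm 2** Orthonormalization-Free Method for (5).

**Require:** any $W\in\mathcal S_{n,p}$ and a tolerance $\zeta$.

1. If $\|\nabla h(W)\|_F>\zeta$, put $X=-\nabla h(W)/\|\nabla h(W)\|_F$.
2. Otherwise, if $\nabla^2h(W)\succeq-\zeta I$, go to Step 4. If not, choose $X$ with $\|X\|_F=1$, $\nabla^2h(W)[X,X]\le-\zeta/2$ and $\langle\nabla h(W),X\rangle\le0$.
3. Set $W\leftarrow W+(\zeta/\Lambda)X$ and return to Step 1.
4. For each column $w$ separately, repeat $\lceil\log_2N\rceil$ times: replace $w$ by $\sum_a(w^\top H_aw)H_aw$, scaled to unit length.

**Theorem 4. (Global recovery)** *There are $C,c>0$, depending only on $K$, such that the following holds under Assumption 1 and (3), with the probability of Theorem 1. From every starting point, Algorithm 2 with $\zeta=cp^{-3}$ reaches Step 4 within $Cp^{12}$ iterations, and its output satisfies*

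$$\operatorname{err}(W)\le\frac C\kappa\sqrt{\frac nN}.$$

The proof is in Appendix C.

### 3.2. Some Practical Settings

Algorithm 1 performs one whitening and one eigenspace computation, and it does not need to know $\kappa$. Applying $T_b$ to a matrix costs $O(Nn^2)$ operations. After that, no orthonormalization or deflation is needed. The curvature direction in Step 2 can be found from Hessian-vector products, and Step 4 is parallel across columns. We have not optimized the iteration bound.

## 4. Examples

### 4.1. Sparse Dictionary Learning

Let $x_i=b_ig_i/\sqrt\theta$, with independent $b_i\sim\mathrm{Bernoulli}(\theta)$ and $g_i\sim\mathcal N(0,1)$. Assumption 1 holds with $p=n$, $\kappa=3(1-\theta)/\theta$ and $K=O(\theta^{-1/2})$. For every fixed $\theta\in(0,1)$ and every invertible dictionary, the landscape is therefore benign once $N\ge C_\theta\,n^2\log^2n$. The bound does not depend on the condition number of the dictionary.

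### 4.2. Dual Principal Component Pursuit

Let an outlier be $Ag$ with $g\sim\mathcal N(0,I)$. Let an inlier have the same form with $g_1$ set to zero. Suppose that each sample is an outlier with probability $\theta\ge1/2$.

After rescaling $x_1$, Assumption 1 holds with $p=1$, $K=O(1)$ and $\kappa=3N_1/N_2$, where $N_1,N_2$ are the expected counts. Hence (3) holds whenever $N_2\le cN_1^2/n^2$.

We compare this with the model of [1], which maximizes $\|Y^\top\hat w\|_m$ subject to $|Y^\top\hat w|=1$. We identify $\hat w$ with $w=A^\top\hat w/|A^\top\hat w|$, so the true normal is $\pm e_1$. Here $w_1$ denotes the first coordinate.

**Theorem 5. (Thresholds of the $\ell_m$ model)** *Fix $n$, $m\in(2,4]$, $s>0$ and $\epsilon\in(0,1)$. Let the numbers of inliers and outliers tend to infinity with $N_1^2/N_2\to s$. Each event below has limiting probability (lim inf) at least the stated value, where $C$ depends only on $m$.*

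*(a) All global maximizers have $w_1^2>1-\epsilon$, with probability $1-C\epsilon^{-1}(n/s)^{1/2}$.*

*(b) All global maximizers have $|w_1|<\epsilon$, with probability $1-C\epsilon^{-1}\big(n^{-1/2}+(s/n)^{1/4}\big)$.*

*(c) If $s\ge n$, some local maximizer has $|w_1|\le n^{-1/4}$, with probability $1-C(s/n^3)^{1/8}$.*

So for $n\ll s\ll n^3$, the model has the right global solution but also a nearly orthogonal local one. The scale $n^3$ agrees with the threshold for gradient dynamics in tensor PCA [15].

The penalty of [1] keeps these spurious solutions. Along a ray through a unit vector $w$, it equals

$$f_m(w)\,r^m(1+m/2-mr^2/2)+\beta(r^6/6-r^2/2),$$

and both terms are minimized over $r>0$ at $r=1$.

The following adaptation of the calculations in [10,11] gives the usual evidence that no efficient method works far below $s=n^2$.

**Proposition 6.** *In the DPCP example above, let $x$ have unit-variance coordinates, and let $A$ be uniformly distributed on the orthogonal group. Let $\mathbb P$ be the law of $N$ samples, and let $\mathbb Q$ be the law of $N$ standard Gaussian vectors. Every polynomial $q$ of degree at most $D\le n/2$ satisfies*

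$$(\mathbb E_{\mathbb P}q)^2\le\exp(N\kappa^2D^2/n^2)\,\mathbb E_{\mathbb Q}q^2 .$$

Both results are proved in Appendix D.

## 5. Conclusions

Filtering the $\ell_4$ objective gives one smooth model for SDL and DPCP whose landscape is benign at the quadratic sample size. It can be solved globally by an infeasible local method.

Some questions remain. Our constants depend on the sparsity level, and recovery is approximate. We have not removed the sample splitting or the logarithms in (3). Spurious solutions of the unfiltered model are proved only for $p=1$ and in the limit of Theorem 5.

## Appendix A. Proof for Theorem 2

In this appendix $O(\cdot)$ depends only on $\rho$, and for matrices it refers to the operator norm. Fix $t\le\epsilon^2/2$, sufficiently small in terms of $\rho$. Take $\eta=ct^9$ with $c=c(\rho)$ small, and put $\zeta=\eta/p$.

Write $F=-f$, $\Theta=Z^\top Z$ and $M=\sum_aH_a^2$. Let $B$ consist of the first $p$ rows of $W$, with columns $b_j$. Let $P=B\circ B$, with columns $d_j$. Put

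$$\mu_j=L(w_j,w_j)=Zd_j+O(\delta).$$

Define $G$ by $z^\top Ge_j=\langle\mu_j,L(w_j,z)\rangle$, and put $S=W^\top G$. Then $\nabla F=G+\frac12MW$, and

$$\nabla^2F[X,X]=\sum_j\Big(2|L(w_j,x_j)|^2+\langle\mu_j,L(x_j,x_j)\rangle\Big)+\tfrac12\operatorname{tr}(X^\top MX). \tag{A1}$$

We use two elementary consequences of Cauchy–Schwarz. First, $\|X\circ Y\|$ is at most the largest row norm of $X$ times the largest column norm of $Y$. Second, a nonnegative matrix with row and column sums at most $a$ has norm at most $a$.

**Lemma A1.** *Let $\|W\|\le1$. Then $M=\operatorname{diag}(\Gamma,0)+O(\eta)$, and*

$$G=\begin{bmatrix}B\circ(\Theta P)\\0\end{bmatrix}+E,\qquad\|E\|_F=O(\eta).$$

*Moreover, $\nabla^2F[vc^\top,vc^\top]\ge\frac12|\bar v|^2-O(\eta)$ for all unit vectors $v,c$.*

**Proof.** For unit $u$, we have $u^\top Mu=\|L(u,\cdot)\|_F^2$. The linear map $v\mapsto Z(\bar u\circ\bar v)$ has squared Frobenius norm $\bar u^\top\Gamma\bar u+O(\eta)$. The map $R(u,\cdot)$ has rank at most $p$, so its Frobenius norm is at most $\eta$. This gives the formula for $M$.

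Each column of $E$ is $O(\delta)$, which gives the formula for $G$. Finally,

$$\langle\mu_j,L(v,v)\rangle=d_j^\top\Gamma(\bar v\circ\bar v)+O(\eta)\ge-O(\eta),$$

so the last claim follows from (A1). □

From now on, $W$ is a $\zeta$-second-order point.

**Lemma A2.** *Let $W_2$ consist of the last $n-p$ rows of $W$, and put $\nu=\|W_2\|$. Then $\nu=O(\eta^{1/3})$, and the singular values of $B$ lie in $[\sqrt{1-\nu^2},1]$.*

**Proof.** The second claim follows from $B^\top B=I-W_2^\top W_2$.

For the first, assume $\nu>0$. Choose a unit vector $x$, supported on the first $p$ coordinates, with $|W^\top x|^2=1-\nu^2$. Then $v=(I-WW^\top)x/\nu$ is a unit vector orthogonal to the range of $W$, and $|\bar v|\ge v^\top x=\nu$.

For unit $c$, take $\Omega=v(Wc)^\top-(Wc)v^\top$. Then $\Omega W=vc^\top$ and $\Omega^2W=-Wcc^\top$. With $\tilde S=W^\top\nabla F$, the second-order condition and Lemma A1 give

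$$c^\top\tilde Sc\ge\nu^2/2-O(\eta).$$

The first-order condition, applied with every unit $v$ orthogonal to the range of $W$, gives $\|\nabla F-W\tilde S\|\le\zeta$. The last $n-p$ rows of $\nabla F$ are $O(\eta)$. Hence

$$\nu\big(\nu^2/2-O(\eta)\big)\le\|W_2\tilde S\|=O(\eta).\qquad□$$

**Lemma A3.** *The entries of $S-S^\top$ have modulus at most $\zeta$. For every $j$ and every unit $c\in\mathbb R^p$, the vector $u=Wc$ satisfies*

$$2|L(w_j,u-c_jw_j)|^2+\langle\mu_j,L(u,u)\rangle+\sum_lc_l^2\langle\mu_l,\mu_j\rangle\le|\mu_j|^2+c^\top Sc+2\zeta. \tag{A2}$$

**Proof.** Take $\Omega=uw_j^\top-w_ju^\top$. Its flow preserves the range of $W$, and therefore preserves the quadratic part of $F$. We have

$$x_l:=\Omega w_l=\mathbf 1_{l=j}u-c_lw_j,\qquad\Omega^2w_l=\mathbf 1_{l=j}(c_ju-w_j)-c_l(u-c_jw_j).$$

The first derivative of $F$ along the flow is $D_1=(S^\top c)_j-(Sc)_j$. Taking $c=e_k$ proves the first claim.

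By (A1), the second derivative is

$$2\sum_l|L(w_l,x_l)|^2+\langle\mu_j,L(u,u)\rangle+\sum_lc_l^2\langle\mu_l,\mu_j\rangle-|\mu_j|^2-c^\top Sc-c_jD_1 .$$

This is at most $\zeta$, and $|D_1|\le\zeta$. Keeping only $l=j$ in the first sum gives (A2). □

Call an entry *large* if $P_{ij}>1-t/\rho$. The row and column sums of $P$ are at most one.

**Lemma A4.** *Every entry that is not large satisfies $\gamma_iP_{ij}<t$.*

**Proof.** Otherwise, let $(i,j)$ maximize $\gamma_iP_{ij}$ among the entries that are not large. Put $a=P_{ij}$ and $\gamma=\gamma_i$. Since $a\ge t/\rho$, row $i$ and column $j$ contain no large entry. By maximality,

$$\alpha:=\sum_{k\ne i}\gamma_kP_{kj}^2\le\gamma a(1-a),\qquad\alpha':=\sum_{l\ne j}\gamma P_{il}^2\le\gamma a(1-a).$$

Apply (A2) with $c=B^\top e_i/|B^\top e_i|$. Lemma A2 gives $|u-e_i|=O(\nu)$ and $|c-B^\top e_i|=O(\nu)$. We also have $\|G\|=O(1)$ and $\|B\circ((\Theta-\Gamma)P)\|\le\eta$.

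Up to errors $O(\eta^{1/3})$, the three terms on the left of (A2) are at least

$$2\gamma a(1-a)^2,\qquad\gamma a,\qquad\sum_lP_{il}\,d_l^\top\Gamma d_j\ge a(\gamma a^2+\alpha+\alpha').$$

With the same precision, $|\mu_j|^2=\gamma a^2+\alpha$ and $c^\top Sc=u^\top Gc=\gamma a^2+\alpha'$. Therefore

$$O(\eta^{1/3})\ge3\gamma a(1-a)^2-(1-a)(\alpha+\alpha')\ge\gamma a(1-a)^2\ge t^3/\rho^2 .$$

This contradicts the choice of $\eta$. □

After a signed permutation of the columns, the large entries are $(k,k)$ for $k$ in a set $\mathcal I$, and $B_{kk}>0$. Let $\mathcal J$ be the complement of $\mathcal I$ in $\{1,\dots,p\}$. We must show that $\mathcal J$ is empty.

Write $B\circ(\Theta P)=D+Y$, where $D$ keeps only the entries $(k,k)$ with $k\in\mathcal I$. Then $D_{kk}=\gamma_k+O(t)$ for these $k$.

With those entries deleted, each column of $\Theta P$ has norm $O(\sqrt t)$, by Lemma A4. Let $|Y|$ denote the entrywise absolute value of $Y$. It follows that

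$$\|Y\|\le\big\||Y|\big\|=O(\sqrt t),\qquad\max_k\sum_i|Y_{ik}|=O(\sqrt t). \tag{A3}$$

**Lemma A5.** *Suppose $\mathcal J\ne\emptyset$, and put $m_{\mathcal J}=\sum_{i,j\in\mathcal J}\gamma_iP_{ij}^2$. Then the singular values of $B_{\mathcal{JJ}}$ are $1-O(t)$, and*

$$m_{\mathcal J}\ge\tfrac14,\qquad\sum_{j\in\mathcal J}|d_j|^2=O(m_{\mathcal J}),\qquad\sum_{j\in\mathcal J}|\mu_j|^2=(1+O(t))\,m_{\mathcal J}.$$

**Proof.** Since $S=B^\top(D+Y)+W^\top E$, the near-symmetry of $S$ gives

$$D_{\mathcal{II}}B_{\mathcal{IJ}}=(B^\top Y-Y^\top B)_{\mathcal{IJ}}+E',\qquad\|E'\|_F=O(\eta). \tag{A4}$$

Thus $\|B_{\mathcal{IJ}}\|=O(\sqrt t)$. With Lemma A2, this proves the claim about singular values. In particular $\|B_{\mathcal{JJ}}\|_F^2\ge|\mathcal J|/2$, so Cauchy–Schwarz gives $m_{\mathcal J}\ge\|B_{\mathcal{JJ}}\|_4^4\ge1/4$.

Next we estimate (A4) in the entrywise 4-norm. Let $j\in\mathcal J$. The entries of $b_j$ have modulus at most $\sqrt t$, so

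$$\|B^\top Ye_j\|_4\le|Ye_j|=O(\sqrt t)\,|d_j|\le O(\sqrt t)\,\|b_j\|_4 .$$

By Cauchy–Schwarz and (A3),

$$(Y^\top b_j)_k^2\le O(\sqrt t)\,(|Y|^\top d_j)_k,\qquad\text{so}\qquad\|Y^\top b_j\|_4=O(\sqrt t)\,\|b_j\|_4 .$$

Summing over $j$ gives

$$\|B_{\mathcal{IJ}}\|_4\le O(\sqrt t)\big(\|B_{\mathcal{IJ}}\|_4+\|B_{\mathcal{JJ}}\|_4\big)+O(\eta).$$

Hence $\|B_{\mathcal{IJ}}\|_4=O(\sqrt t)\|B_{\mathcal{JJ}}\|_4$. The remaining claims follow from $\sum_j|\mu_j-Zd_j|^2\le\eta^2$. □

**Proof of the first assertion of Theorem 2.** Suppose $\mathcal J\ne\emptyset$. All indices $i,j,l$ below range over $\mathcal J$. Let $Q$ be the orthogonal polar factor of $B_{\mathcal{JJ}}$, and define

$$u_i=\sum_lQ_{il}w_l,\qquad\omega_{ij}=\frac{P_{ij}}{\sum_lP_{il}} .$$

By Lemma A5, the $u_i$ are orthonormal, $(u_i)_i=1-O(t)$, and $P_{ij}\le\omega_{ij}\le(1+O(t))P_{ij}$. Apply (A2) to $(u_i,j)$, multiply by $\omega_{ij}$, and sum.

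*Right side.* The rows of $\omega$ sum to one and $Q$ is orthogonal. So the terms $c^\top Sc$ add up exactly to $\operatorname{tr}S_{\mathcal{JJ}}=\sum_j|\mu_j|^2$. The columns of $\omega$ sum to at most $1+O(t)$. The right side is therefore at most $(2+O(t))m_{\mathcal J}$.

*First term.* The $i$th coordinate of $w_j\circ(u_i-Q_{ij}w_j)$ is $B_{ij}(1+O(\sqrt t))$. Thus

$$|L(w_j,u_i-Q_{ij}w_j)|\ge(1-O(\sqrt t))\sqrt{\gamma_iP_{ij}}-\delta .$$

We have $\sum_{i,j}\omega_{ij}\delta^2\le\eta^2$. By the triangle inequality in $\ell_2(\omega)$, this term contributes at least $(2-O(\sqrt t))m_{\mathcal J}$.

*Second term.* Put $x_j=\sum_i\omega_{ij}\,\bar u_i\circ\bar u_i\ge0$. Then $\sum_i\omega_{ij}L(u_i,u_i)=Zx_j+O(\delta)$. The matrix with columns $\bar u_i\circ\bar u_i$ has row and column sums at most one, so $|x_j|\le2|d_j|$. Also $(x_j)_i\ge(1-O(t))P_{ij}$. This term therefore contributes

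$$\sum_jd_j^\top\Gamma x_j+O(\eta)m_{\mathcal J}\ge(1-O(t))m_{\mathcal J}.$$

*Third term.* It equals $\sum_{l,j}V_{lj}\langle\mu_l,\mu_j\rangle$, where $V=(Q\circ Q)^\top\omega$ is nonnegative and $\|V\|\le2$. Replacing $\langle\mu_l,\mu_j\rangle$ by $d_l^\top\Gamma d_j\ge0$ changes the sum by $O(\eta)m_{\mathcal J}$. So it is at least $-O(\eta)m_{\mathcal J}$.

Together these give $3-O(\sqrt t)\le2+O(t)$, which is false for small $t$. Hence $\mathcal J=\emptyset$, and $|w_j-e_j|^2=2-2B_{jj}\le2t\le\epsilon^2$. □

**Proof of the second assertion of Theorem 2.** Let $W$ be a local maximizer of $F$ on $\mathcal B_{n,p}$.

Suppose that $W$ has a singular value below one, with right singular vector $c$. At most $p-1$ singular values equal one. So some unit vector $v$, supported on the first $p$ coordinates, is orthogonal to their left singular vectors. Then $W+\tau vc^\top\in\mathcal B_{n,p}$ for small $|\tau|$, and Lemma A1 gives positive curvature along this line. This is impossible, so $W\in\mathcal S_{n,p}$.

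The first assertion now applies. After a signed permutation, (A3) gives

$$S=B^\top\Gamma+O(\sqrt t),\qquad W^\top MW=SB+O(\sqrt t).$$

Stationarity gives $\nabla F=W\tilde S$, where $\tilde S=S+\frac12W^\top MW$ and $S$ are symmetric. The directions $-Wcc^\top$ are feasible, so $\tilde S\succeq0$.

The eigenvalues of $S$ have modulus at least $1-O(\sqrt t)$. If $Sc=-\lambda c$ with $\lambda>0$ and $|c|=1$, then

$$c^\top\tilde Sc\le-\lambda+\lambda/2+O(\sqrt t)<0.$$

Hence $S\succ0$. Since $S(S-\Gamma)+(S-\Gamma)\Gamma=S^\top S-\Gamma^2=O(\sqrt t)$, we obtain $S=\Gamma+O(\sqrt t)$. Consequently

$$W=\begin{bmatrix}I\\0\end{bmatrix}+O(\sqrt t),\qquad\tilde S=\tfrac32\Gamma+O(\sqrt t).$$

Let $W'$ be another such point, with corresponding $G'$ and $\tilde S'$. Put $X=W-W'$, with top block $\bar X$. From $\Phi((W+W')^\top X)=0$ we get $\|\bar X+\bar X^\top\|_F=O(\sqrt t)\|X\|_F$. Feasibility gives

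$$\tfrac12\operatorname{tr}\big((\tilde S+\tilde S')X^\top X\big)=\langle W\tilde S-W'\tilde S',X\rangle=\langle G-G',X\rangle+\tfrac12\operatorname{tr}(X^\top MX).$$

Along the segment from $W'$ to $W$, the quartic part of (A1) equals $3\sum_j\gamma_jX_{jj}^2+O(\sqrt t)\|X\|_F^2$. This is $O(\sqrt t)\|X\|_F^2$, since $\bar X$ is nearly skew. For the same reason,

$$\operatorname{tr}(X^\top MX)\le\operatorname{tr}(\Gamma X^\top X)+O(\sqrt t)\|X\|_F^2 .$$

Hence $\operatorname{tr}(\Gamma X^\top X)\le O(\sqrt t)\|X\|_F^2$, and $X=0$. All local maximizers thus form one orbit under signed permutations, and this orbit contains a global maximizer. □

**Sharpness.** Let $n=p=4^k$, and let $U$ be the $k$th Kronecker power of $I_4-\frac12\mathbf 1\mathbf 1^\top$. It is symmetric and orthogonal, with entries $\pm n^{-1/2}$ and a positive diagonal. Take $L(u,v)=u\circ v-\delta(Uu)\circ(Uv)$.

At $W=U$ we have $\mu_j=\mathbf 1/n-\delta e_j$ and

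$$S=\big(\delta^2+(1-\delta)/n\big)I-\delta n^{-1/2}U .$$

This is symmetric, so $W$ is stationary. By (A1), the Riemannian Hessian of $F$ is at most $2/n-\delta^2+\delta/\sqrt n$, which is negative for $\delta=3/\sqrt n$. So $U$ is a strict spurious local solution of (2).

## Appendix B. Proof for Theorem 1

Constants here depend only on $K$. Put $\varepsilon=\sqrt{n/N}$ and $\xi=xx^\top-I$. We use the following standard results.

- **(B1)** Hanson–Wright [16]: $\|\langle\xi,U\rangle\|_{L^k}\le Ck\|U\|_F$ for $k\ge1$.
- **(B2)** Covariance estimation [16]: for $N\ge n$, the mean of $N$ copies of $\xi$ has operator norm at most $C\varepsilon$, with probability at least $1-2e^{-n}$.
- **(B3)** Adamczak et al. [17]: let $X_1,\dots,X_N\in\mathbb R^d$ be independent, with $d\le N$ and marginals of $\psi_1$-norm at most $C$. Suppose $\Pr\big(\max_i|X_i|>C\sqrt d\,(N/d)^{1/4}\big)\le e^{-\sqrt d}$. Then their empirical second-moment operator is within $C'\sqrt{d/N}$ of its mean, with probability at least $1-2e^{-c\sqrt d}$.
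- **(B4)** Bernstein [18]: if $\mathbb E|X|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$, then the mean of $N$ copies deviates from $\mathbb EX$ by more than $\sqrt{2v\lambda/N}+b\lambda/N$ with probability at most $2e^{-\lambda}$.

**Lemma A6.** *Under (3), with the probability of Theorem 1, the following holds after an orthogonal change of coordinates. The matrices $T_2(U_a)/\kappa$ have the form (4), with $\gamma_i=\kappa_i^2/\kappa^2$ and*

$$\|Z^\top Z-\Gamma\|\le Cn\varepsilon^2/\kappa^2,\qquad\delta=C\varepsilon/\kappa .$$

**Proof.** *Whitening.* Write $\hat\Sigma^{-1/2}A=Q\Psi$, with $Q$ orthogonal and $\Psi\succ0$. The construction is orthogonally equivariant, so we may assume $Q=I$.

The matrix $\Psi^{-2}$ is the second-moment matrix of $x$ in batch 0. By (B2), both $\Psi-I$ and $\Delta:=\Psi^2-I$ have norm at most $C\varepsilon$. So does the batch mean $\bar\xi_b$ of $\xi$, for $b=1,2$.

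*Decomposition.* By independence, $\mathbb E\,\xi\otimes\xi=2\,\mathrm{Id}+\mathcal K$, where $\mathcal K(U)=\operatorname{diag}(\kappa_iU_{ii})$. Let $E_b$ be the deviation of the batch mean of $\xi\otimes\xi$ from this operator.

Apply (B3) with $d=n(n+1)/2$. Its hypotheses follow from (B1), the bound $\|\xi\|_F\le|x|^2+\sqrt n$, and the tail bound $\Pr(|x|^2>\lambda)\le e^{-c\lambda}$ for $\lambda\ge Cn$. We obtain $\|E_b\|\le C\varepsilon\sqrt n\le1$.

Since $zz^\top-I=\Psi\xi\Psi+\Delta$, we can write

$$T_b=\mathcal K+E_b+E_b'+E_b'',\qquad\|E_b'\|\le C\varepsilon,$$

$$E_b''=(\Psi\bar\xi_b\Psi)\otimes\Delta+\Delta\otimes(\Psi\bar\xi_b\Psi)+\Delta\otimes\Delta .$$

Each factor in $E_b''$ has operator norm at most $C\varepsilon$ and Frobenius norm at most $C\varepsilon\sqrt n$. Hence $\|T_1-\mathcal K\|\le C\varepsilon\sqrt n$. Also $\|E_2''\Phi(uv^\top)\|_F\le C\varepsilon$ for unit $u,v$.

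*The diagonal part.* Let $\Pi$ project onto the span of the $U_a$. Since $\mathcal K$ has rank $p$, we have $\|(\mathrm{Id}-\Pi)T_1\|\le\|T_1-\mathcal K\|$. Therefore $\|(\mathrm{Id}-\Pi)\mathcal K\|\le C\varepsilon\sqrt n$.

Put $Z_{ai}=\kappa_i(U_a)_{ii}/\kappa$. For $c\in\mathbb R^p$,

$$c^\top(\Gamma-Z^\top Z)c=\kappa^{-2}\big\|(\mathrm{Id}-\Pi)\mathcal K\big(\textstyle\sum_ic_ie_ie_i^\top\big)\big\|_F^2 .$$

This proves the first bound.

*The remainder.* We have $|R(u,v)|=\kappa^{-1}\|\Pi(T_2-\mathcal K)\Phi(uv^\top)\|_F$. It thus suffices to bound $\langle U,E_2\Phi(uv^\top)\rangle$ by $C\varepsilon$, uniformly over unit $u,v$ and unit $U$ in the range of $\Pi$.

Condition on batches 0 and 1. By (B1) and Minkowski's inequality, $\|\Pi\xi\|_F$ has $L^k$-norm at most $Ck\sqrt p$ for $k\ge2$. So it exceeds $b_0=C\sqrt p\log N$ with probability at most $N^{-2}$. Let $\chi$ indicate that it does not. With probability at least $1-N^{-1}$, all samples of batch 2 have $\chi=1$.

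Fix $U,u,v$, and put $X=\langle\xi,U\rangle$ and $X'=\langle\xi,\Phi(uv^\top)\rangle$. Cauchy–Schwarz and (B1) give

$$|\mathbb EXX'(1-\chi)|\le C/N,\qquad\mathbb E|XX'\chi|^k\le b_0^{k-2}\,\mathbb EX^2|X'|^k\le k!\,C(Cb_0)^{k-2}.$$

Apply (B4) with $\lambda=10n$ at all points of a product of three $1/8$-nets, which has at most $17^{3n}$ elements. Trilinearity extends the resulting bound $C(\varepsilon+b_0n/N)$ to all unit triples. Finally, (3) implies $N\ge c\,np\log^2N$, so $b_0n/N\le C\varepsilon$. □

**Proof of Theorem 1.** Take the constant in (3) large enough that Lemma A6 gives (4), with $\rho=K^2$ and the value of $\eta$ for accuracy $\epsilon/2$. By Lemma A1, the normalization in Algorithm 1 changes $f$ only by a factor bounded above and below in terms of $K$. Apply Theorem 2, and use $A^\top\hat\Sigma^{-1/2}=\Psi=I+O(\varepsilon)$. □

## Appendix C. Proof for Theorems 3 and 4

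**Proof of Theorem 3.** Constants here are absolute. The normalization gives $|L(u,v)|\le|u||v|$. Put $r=\max(1,\|W\|)$. Then $|f|\le Cpr^4$ and $\|\nabla f\|_F\le C\sqrt p\,r^3$. For $k=2,3,4$, the $k$th derivative of $f$ has norm at most $Cr^{4-k}$.

Let

$$g(W)=f(W)-\tfrac12\langle\nabla f(W),W(W^\top W-I)\rangle$$

be the part of $h$ without $\beta$. Then $|g|\le Cpr^6$. On $\{\|W\|\le3\}$, its second and third derivatives are $O(\sqrt p)$, so those of $h$ are bounded by some $\Lambda=\Theta(p)$.

On $\mathcal S_{n,p}$ we have $h+\beta p/3=f\le0$. For $\|W\|\ge2$ we have

$$h+\beta p/3\ge(\beta/8-Cp)r^6>0. \tag{A5}$$

Let $W$ satisfy the hypothesis, and put $e=\|W^\top W-I\|$. For a singular triple $(\sigma,u,v)$ of $W$, the derivative of $h$ in the direction $uv^\top$ is

$$\beta\sigma(\sigma^4-1)-\tfrac32(\sigma^2-1)\langle\nabla f,uv^\top\rangle-\tfrac12\nabla^2f[uv^\top,W(W^\top W-I)].$$

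The last two terms have modulus at most $C\sqrt p\,r^3e$.

If $\|W\|^2>2$, take $\sigma=r$. Then $e=\sigma^2-1>1$, and the derivative exceeds one, a contradiction. So $\|W\|^2\le2$.

If some $\sigma\le1/2$, the second derivative in its direction is at most $\beta(5\sigma^4-1)+C\sqrt p<-1$, again a contradiction.

Now choose $\sigma$ with $|\sigma^2-1|=e$. We obtain $\zeta\ge(\beta/2-C\sqrt p)e\ge\sqrt p\,e$. The polar factor $Q$ of $W$ therefore satisfies $\|W-Q\|_F\le\zeta$.

It follows that $\|\nabla h(Q)\|_F\le(1+\Lambda)\zeta$ and $\nabla^2h(Q)\succeq-(1+\Lambda)\zeta I$. Along $e^{\tau\Omega}Q$, the functions $h$ and $f$ differ by a constant. The velocity and acceleration of this curve have Frobenius norm at most $\sqrt p$. Hence $Q$ is an $O(p^2\zeta)$-second-order point.

By (A5), $h$ attains its minimum. The case $\zeta=0$ shows that its minimizers are feasible, so they are exactly the minimizers of (2). □

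**Proof of Theorem 4.** By Taylor's theorem, each step taken from $\|W\|\le2$ lowers $h$ by at least $\zeta^3/(12\Lambda^2)$. By (A5), the iterates stay in this ball. The initial gap to the minimum is at most $p/2$, so there are at most $Cp^{12}$ steps.

Fix a small $\epsilon_0=\epsilon_0(K)$. By Theorems 2 and 3 and Lemma A6, on reaching Step 4 the normalized columns are within $\epsilon_0$ of $e_1,\dots,e_p$, up to a signed permutation. Here we use the coordinates and scaling of Lemma A6.

Consider a unit vector $w$ within $2\epsilon_0$ of $e_j$. Let $\sigma$ be the norm of its component orthogonal to $e_j$. Before normalization, its update is

$$\big(\bar w\circ\Theta(\bar w\circ\bar w),\,0\big)+O(\delta).$$

The $j$th coordinate of this vector is at least $1/2$. The remaining coordinates have norm at most $(\rho\sigma^2+\eta)\sigma+O(\delta)$.

Hence the update replaces $\sigma$ by at most $\sigma/2+O(\delta)$, and $w$ stays in the same neighborhood. After $\lceil\log_2N\rceil$ updates, $\sigma=O(\delta)=O(\varepsilon/\kappa)$. Multiplication by $\Psi$ adds an error $O(\varepsilon)$. □

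## Appendix D. Proof for Theorem 5 and Proposition 6

Constants here depend only on $m$. Put $c_m=\mathbb E|g|^m$ for a standard Gaussian $g$, and define

$$\varphi(r)=|r|^m-c_m-\tfrac m2c_m(r^2-1),\qquad\psi(r)=c_m\big[(1-r^2)^{m/2}-1+\tfrac m2r^2\big].$$

On $[-1,1]$ we have $0\le\psi(r)\le Cr^4$. Convexity in $r^2$ gives $\psi(r)\le r^2\psi(1)$, and $\psi(1)>0$.

The model maximizes $\mathcal R(w)=\hat{\mathbb E}|w^\top x|^m/(\hat{\mathbb E}(w^\top x)^2)^{m/2}$ on the sphere. Here $\hat{\mathbb E}$ averages over the $N=N_1+N_2$ vectors $x=A^{-1}y$.

Both empirical moments are Lipschitz in $w$, with square-integrable Lipschitz constants. The functional central limit theorem [19, Example 19.7] therefore applies to them. Expanding the ratio gives, uniformly in $w$,

$$\mathcal R=c_m+\hat{\mathbb E}\varphi(w^\top x)+O_P(1/N).$$

The mean of $\varphi(w^\top x)$ is zero for outliers and $\psi(w_1)$ for inliers. Hence, in the uniform topology,

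$$\sqrt N(\mathcal R-c_m)\ \Rightarrow\ \mathcal H(w)+\sqrt s\,\psi(w_1), \tag{A6}$$

where $\mathcal H$ is a centered, rotation-invariant Gaussian field.

The Hermite expansion of $\varphi$ shows that $\mathcal H$ has covariance $\sum_{j\ge2}a_j^2(w^\top w')^{2j}$, with $0<\sum_jja_j^2<\infty$. Its canonical metric is thus comparable to $\min_\pm|w\pm w'|$.

We use Talagrand's comparison theorem [16]. It states that a centered process with sub-Gaussian increments in the canonical metric of a Gaussian process has expected supremum at most a constant times that of the Gaussian process. In particular, $\mathbb E\max\mathcal H\le C\sqrt n$.

The next lemma uses a decomposition familiar from the study of multiple peaks [20].

**Lemma A7.** *For $\Delta>0$, let $\mathcal N_\Delta=\{w:\mathcal H(w)\ge\max\mathcal H-\Delta\}$. Then*

$$\mathbb E\max_{\mathcal N_\Delta}|w_1|\le C\big(n^{-1/2}+\Delta^{1/2}n^{-1/4}\big).$$

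**Proof.** Let $\mathcal H'$ be an independent copy of $\mathcal H$, and let $\lambda>0$. Then

$$\max(\mathcal H+\lambda\mathcal H')\ge\max\mathcal H-\Delta+\lambda\max_{\mathcal N_\Delta}\mathcal H'.$$

The field on the left has the law of $\sqrt{1+\lambda^2}\,\mathcal H$. Taking expectations and optimizing $\lambda$ gives $\mathbb E\max_{\mathcal N_\Delta}\mathcal H'\le C(\Delta\sqrt n)^{1/2}$.

Let $g\in\mathbb R^n$ be an independent standard Gaussian vector. The process $|g^\top w|-\sqrt{2/\pi}$ is centered and has sub-Gaussian increments in the metric above. Comparison, conditionally on $\mathcal H$, gives

$$\mathbb E\max_{\mathcal N_\Delta}|g^\top w|\le1+C(\Delta\sqrt n)^{1/2}.$$

By rotation invariance, the left side equals $\mathbb E|g|\cdot\mathbb E\max_{\mathcal N_\Delta}|w_1|$. □

**Proof of Theorem 5.** Each event below is a strict inequality between maxima over two compact sets, so it is open in the uniform topology. By the portmanteau theorem, it suffices to bound its probability for the limit in (A6).

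(a) Suppose $\max\mathcal H-\mathcal H(e_1)<\sqrt s\,\psi(1)\epsilon$. Then the value at $e_1$ exceeds the maximum over $\{w_1^2\le1-\epsilon\}$. Markov's inequality gives the claim.

(b) Take $\Delta=2\sqrt s\,\psi(1)$. If $\mathcal N_\Delta\subset\{|w_1|<\epsilon\}$, then the maximum over $\{|w_1|\ge\epsilon\}$ is below the global maximum. Apply Lemma A7 and Markov's inequality.

(c) Take $r=(ns)^{-1/8}\le n^{-1/4}$ and $\Delta=2\sqrt s\,\psi(r)$. Suppose $\mathcal N_\Delta\subset\{|w_1|<r\}$. Then the maximum over the band $\{|w_1|\le r\}$ is at least $\max\mathcal H$. The maximum over its boundary is at most $\max\mathcal H-\Delta/2$. So the band contains a local maximizer in its interior. By Lemma A7, the inclusion fails with probability at most

$$C\big(r^{-1}n^{-1/2}+r(s/n)^{1/4}\big)=2C(s/n^3)^{1/8}.\qquad□$$

**Proof of Proposition 6.** Write $x_1=\sigma g$ with $\sigma^2\in\{0,1/\theta\}$, so that $|\sigma^2-1|\le1$. Let $\hat h_k$ be the mean of the $k$th orthonormal Hermite polynomial at $x_1$.

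Then $\hat h_0=1$, while $\hat h_2$ and all odd coefficients vanish. For $j\ge2$,

$$|\hat h_{2j}|\le|\mathbb E(\sigma^2-1)^j|\le\mathbb E(\sigma^2-1)^2=\kappa/3 .$$

Let $b,b'$ be independent uniform unit vectors. Expanding $q$ in Hermite polynomials shows that the best constant in the proposition is

$$\sum_{k_1+\dots+k_N\le D}\mathbb E\langle b,b'\rangle^{k_1+\dots+k_N}\prod_i\hat h_{k_i}^2 .$$

For even $k\le D$, we have $\mathbb E\langle b,b'\rangle^k\le(D/n)^{k/2}$. The sum is therefore at most

$$\Big(1+\tfrac{\kappa^2}9\sum_{j\ge2}(D/n)^j\Big)^N\le\exp(N\kappa^2D^2/n^2).\qquad□$$

## References

1. Hu, X.; Liu, X. An efficient orthonormalization-free approach for sparse dictionary learning and dual principal component pursuit. *Sensors* **2020**, *20*, 3041.
2. Zhai, Y.; Yang, Z.; Liao, Z.; Wright, J.; Ma, Y. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *arXiv* **2019**, arXiv:1906.02435.
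3. Shen, Y.; Xue, Y.; Zhang, J.; Letaief, K.B.; Lau, V. Complete dictionary learning via $\ell_p$-norm maximization. *arXiv* **2020**, arXiv:2002.10043.
4. Xiao, N.; Liu, X.; Yuan, Y. A class of smooth exact penalty function methods for optimization problems with orthogonality constraints. *Optim. Methods Softw.* **2022**, *37*.
5. Zhu, Z.; Wang, Y.; Robinson, D.P.; Naiman, D.Q.; Vidal, R.; Tsakiris, M.C. Dual principal component pursuit: Probability analysis and efficient algorithms. *arXiv* **2018**, arXiv:1812.09924.
6. Jin, D. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. *arXiv* **2026**, arXiv:2607.12431.
7. Sun, J.; Qu, Q.; Wright, J. Complete dictionary recovery over the sphere I: Overview and the geometric picture. *IEEE Trans. Inf. Theory* **2017**, *63*, 853–884.
8. Bai, Y.; Jiang, Q.; Sun, J. Subgradient descent learns orthogonal dictionaries. *arXiv* **2018**, arXiv:1810.10702.
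9. Auddy, A.; Yuan, M. Large-dimensional independent component analysis: Statistical optimality and computational tractability. *Ann. Stat.* **2025**, *53*.
10. Mao, C.; Wein, A.S. Optimal spectral recovery of a planted vector in a subspace. *arXiv* **2021**, arXiv:2105.15081.
11. Dudeja, R.; Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Stat.* **2024**, *52*.
12. Cardoso, J.-F.; Souloumiac, A. Blind beamforming for non-Gaussian signals. *IEE Proc. F* **1993**, *140*, 362–370.
13. Kileel, J.; Klock, T.; Pereira, J.M. Landscape analysis of an improved power method for tensor decomposition. In *Advances in Neural Information Processing Systems*, 2021.
14. Montanari, A.; Richard, E. A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems*, 2014.
15. Ben Arous, G.; Gheissari, R.; Jagannath, A. Algorithmic thresholds for tensor PCA. *Ann. Probab.* **2020**, *48*, 2052–2087.
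16. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
17. Adamczak, R.; Litvak, A.E.; Pajor, A.; Tomczak-Jaegermann, N. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* **2011**, *349*, 195–200.
18. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
19. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
20. Ding, J.; Eldan, R.; Zhai, A. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **2015**, *43*, 3468–3493.
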